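# Estimating the $L_{1,2}$ Norm of a Graphical Model without Recovering its Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{1,2}$ norm of a precision matrix measures how far the links of a Gaussian graphical model are concentrated on hubs. We determine how well this norm, and every $L_{1,m}$ norm with integer $m$, can be learned from $T$ observations on $p$ nodes of typical degree $D$. For approximately sparse networks with arbitrary link strengths, we find the minimax rate up to constants. It has an elbow at $D=p^{1/2-1/(2m)}$, which is $p^{1/4}$ for the $L_{1,2}$ norm. For weak links whose strengths are unrelated to their position, we find the critical sample size for each moment of the degree distribution, including its exact constant in the sparse regime. In dense networks the $L_{1,2}$ norm can be learned from polynomially fewer observations than the degrees that it summarizes. The thresholds also determine how finely the whole degree distribution can be resolved.

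## 1. Introduction

Let $X\sim\mathcal N(0,\Sigma)$ be a vector of $p$ variables, such as the investment shocks of $p$ firms. Its graphical model links $i$ and $j$ when the entry $\Omega_{ij}$ of $\Omega=\Sigma^{-1}$ is non-zero. The weighted degree $d_j=\sum_{i\ne j}|\Omega_{ij}|$ measures the influence of node $j$.

Chiong and Moon (2017) argue that economists care about how the links are arranged, in addition to how many there are. The $L_{1,1}$ norm of $\Omega$ records only the first moment of the degrees and cannot tell a star from a chain. The $L_{1,2}$ norm records the second moment and can. They use it as a penalty, derive the limit distribution for fixed $p$, and report a core-periphery network of firms from twenty annual observations.

This raises a prior question. How much data does it take to know that a large network has hubs? The usual procedure estimates the network and reads off its degrees, and it gives nothing when links are too weak to be found one at a time. We treat the norms $\|\Omega\|_{1,m}$ as parameters and obtain matching upper and lower bounds for every $m$.

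The main finding is that **the $m$-th moment of the degree distribution is as hard to learn as the average degree of $p^{1/m}$ nodes.** This rule gives the right answer in two quite different settings.

The first has arbitrary link strengths. The minimax error for the normalized $L_{1,2}$ norm is $D\sqrt{\log p/T}$ when $D$ is polynomially below $p^{1/4}$, and $D/\sqrt{T\log p}$ when it is polynomially above. Theorem 1 covers all $m$ and all $D$, including the transition.

The second has links of strength of order $\theta$, and $D=p^a$. Theorem 2 gives the sample size at which each moment becomes estimable. For the $L_{1,2}$ norm it is
$$T\theta^2=\left(\tfrac12-2a\right)\log p\quad\text{if }a<\tfrac14,\qquad\qquad T\theta^2\asymp p^{1/4-a}\quad\text{if }a\ge\tfrac14 .$$
When $a\geq1/2$, the degrees themselves require $p^{1/4-o(1)}$ times as many observations.

Section 2 sets out the problem and an example. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Proofs are in the Appendix.

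### 1.1. Related literature

Minimax rates are known for a sparse precision matrix (Cai, Liu and Zhou, 2016) and for its entries (Ren et al., 2015). Hero and Rajaratnam (2012) and Tan et al. (2014) look for individual hubs. Neykov, Lu and Liu (2019) test properties such as the maximum degree, with links of strength at least of order $\sqrt{\log p/T}$.

The closest work on matrices is Fan, Rigollet and Wang (2015). They estimate the Frobenius norm and the largest row norm of a sparse correlation matrix, and find thresholded plug-in estimators optimal. For the $L_{1,2}$ norm, we improve on the plug-in rate once $D$ reaches $p^{1/4}$.

The closest work on vectors concerns $s$ non-zero means among $n$ independent normal observations. Collier, Comminges and Tsybakov (2020) find the minimax rate for the $\ell_1$ norm, with an elbow at $s=\sqrt n$. Ingster (1997) and Donoho and Jin (2004) find the detection boundary. Our formulas equal theirs at $n=p^{1+1/m}$ and $s=Dp^{1/m}$. For $m=1$ this is the natural guess. For $m\ge2$ the target is not a sum over entries, and the lower bound must hide degree heterogeneity in networks whose total connectivity is easy to estimate.

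Degree moments and subgraph counts have also been studied when the graph is observed fully (Bickel, Chen and Levina, 2011), with errors (Chang, Kolaczyk and Yao, 2022) or by sampling (Klusowski and Wu, 2018). Our lower bounds share with the last paper the idea of matching lower-order counts.

We borrow several other tools. Polynomial approximation and moment matching come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the Fourier form of the approximation is in the spirit of Jin (2008). Multiplying independent copies of an estimator is due to Nemirovski (2000). The pilot step follows Cai, Liu and Luo (2011) and Janková and van de Geer (2015). Kong and Valiant (2017) pass from unbiased moment estimates to a distribution, in their case the spectrum of $\Sigma$.

## 2. Setup

We observe independent $X_1,\dots,X_T\sim\mathcal N(0,\Omega^{-1})$. The integer $m\ge1$ is fixed, limits are taken as $p\to\infty$, and $\ell=\log p$. For a matrix $A$ and a vector $v\in\mathbb R^p$, write
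$$\|A\|_{1,m}=\Big[\sum_j\Big(\sum_i|A_{ij}|\Big)^m\Big]^{1/m},\qquad |v|_m=\Big(\frac1p\sum_j|v_j|^m\Big)^{1/m}.$$
The largest absolute column sum is $\|A\|_{1,\infty}$, the largest absolute entry is $\|A\|_{\max}$, and the spectral norm is $\|A\|_{\rm op}$. Let $\Omega^-$ be $\Omega$ with its diagonal set to zero. The parameter of interest is
$$N_m(\Omega)=p^{-1/m}\|\Omega^-\|_{1,m}=|d|_m .$$
Thus $N_2^2-N_1^2$ is the variance of the weighted degrees.

Our estimators are built from U-statistics (Hoeffding, 1948). Let $Z_1,\dots,Z_n$ be i.i.d. vectors with mean $\vartheta$, and let $P$ be a polynomial of degree at most $n$. Define $\widehat P$ by replacing each monomial $\vartheta_{e_1}\cdots\vartheta_{e_k}$ with
$$\frac1{(n)_k}\sum_{t_1,\dots,t_k\text{ distinct}}Z_{t_1e_1}\cdots Z_{t_ke_k},\qquad (n)_k=n(n-1)\cdots(n-k+1).\tag{2.1}$$
The coordinates $e$ will be pairs of nodes, and $P$ will approximate a degree or a moment of the degrees.

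### 2.1. Motivating example

Consider two economies. In the first, every active buyer has $k$ suppliers. In the second, half of the active buyers have $2k$ suppliers and half have none. All links have strength $\pm\theta$, and $k$ is of order $D$. The economies have the same $L_{1,1}$ norm and different $L_{1,2}$ norms.

The following calculation is only heuristic. Treat the scaled sample correlations $z_{ij}$ as independent with unit variance, and suppose that $T\theta^2$ is small. Then $\sum_i(z_{ij}^2-1)/(T\theta^2)$ estimates the number of links of $j$ with standard error about $\sqrt p/(T\theta^2)$. A single degree is visible when $T\theta^2\gg\sqrt p/D$.

Now multiply two independent copies of this estimate and average over $j$. The noise is about $p^{-1/2}\cdot p/(T\theta^2)^2$, which is below $D^2$ once $T\theta^2\gg p^{1/4}/D$. The economies can therefore be told apart long before any buyer can be classified. We will see that this pair of economies is also the hardest case.

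## 3. Theoretical properties

### 3.1. Arbitrary link strengths

We measure sparsity by the effective degrees
$$s_j=\sum_{i\ne j}\min\{1,\sqrt{T\ell}\,|\Omega_{ij}|\}.$$
This is the capped-$\ell_1$ measure of Ren et al. (2015) with a smaller cap. It never exceeds the number of links of $j$.

**Assumption 1.** *For a fixed $M\ge2$,*
$$\|\Omega\|_{1,\infty}\le M,\qquad\|\Omega^{-1}\|_{\rm op}\le M,\qquad |s|_m\le D,\qquad \max_js_j\le\sqrt{T/\ell^3}.$$

Call this class $\mathcal A_m$. It allows strong links and hubs of degree far above $D$, and it needs no irrepresentability condition. Put
$$\xi=\frac{D^2}{p^{1-1/m}},\qquad\psi=\begin{cases}\sqrt{\log(e/\xi)}&\text{if }\xi\le1,\\[2pt] 1/\sqrt{\log(e\xi)}&\text{if }\xi>1.\end{cases}$$

**Theorem 1.** *Let $1\le D\le p$ and $T\ge(D+\ell)^2\ell^3$. The minimax rate for $N_m$ over $\mathcal A_m$ is $D\psi/\sqrt T$, in the following sense.*

*(i) There is an estimator $\widehat N$ such that, for each $\epsilon>0$, some $C=C(m,M,\epsilon)$ and all large $p$,*
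$$\sup_{\Omega\in\mathcal A_m}\Pr\Big(|\widehat N-N_m(\Omega)|>C\,D\psi/\sqrt T\Big)\le\epsilon .$$

*(ii) For some $c=c(m)>0$ and all large $p$,*
$$\inf_{\widehat N}\sup_{\Omega\in\mathcal A_m}\Pr\Big(|\widehat N-N_m(\Omega)|\ge c\,D\psi/\sqrt T\Big)\ge\tfrac13 .$$

The condition on $T$ permits $p\gg T$. Up to logarithms, it is needed for the rate to tend to zero.

Plugging in a thresholded estimate of $\Omega$ gives the bound $D\sqrt{\ell/T}$. For the $L_{1,2}$ norm this is optimal when $D\le p^{1/4-\epsilon}$. When $D\ge p^{1/4+\epsilon}$ it loses a factor $\log p$ in accuracy, or $\log^2p$ in sample size. For the $L_{1,1}$ norm the rate is $D/\sqrt{T\log(eD^2)}$, which does not involve $p$.

### 3.2. Strengths unrelated to position

Suppose next that hubs differ from other nodes only in their number of links. The simulations of Chiong and Moon (2017), where all links are equally strong, have this feature.

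Fix $a\in(0,1)$ and a probability law $\nu$ on $(0,1]$ whose support contains $1$. Let $D=p^a$ and $\eta=\ell^{-2}$, and let $\theta=\theta_p>0$ satisfy $\theta D=o(\eta)$.

**Assumption 2.** *A graph with signed adjacency matrix $A$ has degrees $\kappa_j$ satisfying $|\kappa|_m\le D$ and $\max_j\kappa_j\le\eta/\theta$. Strengths $u_{ij}=u_{ji}$ are drawn independently from $\nu$. The matrix $\Omega$ is a measurable function of the strengths, and its partial correlations $R_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, $i\ne j$, satisfy*
$$R_{ij}=\theta A_{ij}u_{ij}+E_{ij},\qquad |E_{ij}|\le\eta\theta,\qquad\sum_{i\ne j}|E_{ij}|\le\eta\theta\kappa_j .\tag{3.1}$$

Call this class of models $\mathcal B_m$. The graph, the signs, the perturbation $E$ and the scales of the variables are unknown. Probabilities are over both the strengths and the data. Since $p^{-1/m}\|R\|_{1,m}=\theta|\kappa|_m\int u\,d\nu+o_p(\theta D)$, we take $|\kappa|_m$ as the target.

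Let $a_m=\frac12-\frac1{2m}$. For $a<a_m$ define
$$r_m(a)=\begin{cases}a_m-a&\text{if }a\ge\frac{m-3}{4m},\\[4pt] \Big(\sqrt{1+\frac1m}-\sqrt{a+\frac1m}\Big)^2&\text{if }a<\frac{m-3}{4m}.\end{cases}$$
The critical sample size is
$$T_m=\begin{cases}2r_m(a)\,\theta^{-2}\log p&\text{if }a<a_m\quad\text{(sparse regime)},\\[2pt] \theta^{-2}p^{\,a_m-a}&\text{if }a\ge a_m\quad\text{(dense regime)}.\end{cases}$$
In the sparse regime, say that $T$ is *above* $T_m$ if $\liminf T/T_m>1$ and *below* it if $\limsup T/T_m<1$. In the dense regime these words mean $T/T_m\to\infty$ and $T/T_m\to0$.

**Theorem 2.** *(i) If $T$ is above $T_m$, there is an estimator equal to $|\kappa|_m+o_p(D)$ uniformly over $\mathcal B_m$.*

*(ii) If $T$ is below $T_m$, then for some $c=c(m)>0$, every estimator of $|\kappa|_m$ errs by at least $cD$ with probability at least $\frac12-o(1)$ under some model in $\mathcal B_m$. This holds even if $\max_j\kappa_j\le D$ and all variances are known.*

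The estimator uses $\nu$ and the exact value of $\theta$ only through a normalizing factor. This factor cancels in the concentration index $|\kappa|_m/|\kappa|_1$. When $|\kappa|_1\asymp D$, the index can therefore be estimated consistently without knowing $\nu$ or $\theta$. In the sparse regime one needs only a compact interval in $(1,\infty)$ that contains $T/T_m$.

The thresholds increase with $m$, so the moments become visible one after another. The first invisible moment fixes the resolution of the entire degree distribution. Let $\mathcal B_\infty$ consist of the models with $\max_j\kappa_j\le D$. Let $\mathcal K$ be the empirical distribution of the $\kappa_j/D$, and let $W_1$ be the Wasserstein distance.

**Proposition 1.** *There are absolute constants $c,C>0$ such that, for every $m\ge2$:*

*(i) If $T$ is above $T_{m-1}$, some estimator satisfies $W_1(\widehat{\mathcal K},\mathcal K)\le C/m$ with probability tending to one, uniformly over $\mathcal B_\infty$.*

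*(ii) If $T$ is below $T_m$, every estimator satisfies $W_1(\widehat{\mathcal K},\mathcal K)\ge c/m$ with probability at least $\frac12-o(1)$ under some model in $\mathcal B_\infty$.*

In particular, if $T$ is below some $T_m$, the degrees cannot be estimated with average error $o(D)$. Nor can the graph be recovered with $o(pD)$ mistakes.

## 4. Illustrating the thresholds

The table reports $T_m\theta^2$. For $a<1/2$, its last column is the Ingster–Donoho–Jin boundary for detecting $D$ signals in a single row.

| $D$ | $L_{1,1}$ | $L_{1,2}$ | $L_{1,3}$ | $L_{1,4}$ | $m\to\infty$ |
|---|---|---|---|---|---|
| $p^{1/8}$ | $p^{-1/8}$ | $\frac14\log p$ | $\frac5{12}\log p$ | $\frac12\log p$ | $\approx0.84\log p$ |
| $p^{1/3}$ | $p^{-1/3}$ | $p^{-1/12}$ | $1$ | $\frac1{12}\log p$ | $\frac13\log p$ |
| $p^{2/3}$ | $p^{-2/3}$ | $p^{-5/12}$ | $p^{-1/3}$ | $p^{-7/24}$ | $p^{-1/6}$ |

### 4.1. Computational details

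For a monomial $\prod_{i\le r}\vartheta_{e_i}^{k_i}$ of total degree $k$, the statistic (2.1) equals $\prod_ik_i!/(n)_k$ times the coefficient of $\prod_ix_i^{k_i}$ in $\prod_t(1+\sum_ix_iZ_{te_i})$. We only use $r\le m$ and $k=O(\log p)$. The pilot estimate in Theorem 1 solves a linear program. The estimators in both theorems therefore run in polynomial time for fixed $m$.

## 5. Concluding remarks and policy implications

In Acemoglu et al. (2012), the dispersion of weighted degrees gives a lower bound on aggregate volatility. Our results show that such dispersion can be measured in a dependence network from a panel too short to identify the hubs. They also show that when $T$ lies between $T_1$ and $T_2$, no method reliably separates the two economies of Section 2.1, although both are visibly connected.

Two limitations remain. The observations are Gaussian and independent over time. Also, the upper bounds cover exactly sparse networks, but most of the lower bounds use the small extra entries that Assumptions 1 and 2 allow. We prove the lower bound under exact sparsity only in Theorem 1 with $\xi>p^{1/(2m)}$.

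## Appendix A. Proofs

Constants $c,C$ may change from line to line and depend only on quantities held fixed. The variable $\zeta$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. Sums over $i$ at a node $j$ exclude $i=j$, unless they are matrix column sums. For a smooth function $G$, put
$$v_\sigma(G;x)=\sum_{k\ge1}\frac{\sigma^{2k}}{k!}G^{(k)}(x)^2 .$$

We use two elementary facts. If $U\sim\mathcal N(0,\Gamma)$, then $\operatorname{Var}(U'WU)=2\operatorname{tr}(W\Gamma W\Gamma)$ for symmetric $W$, so
$$\operatorname{Cov}\big((U_iU_j)_{i<j}\big)\preceq\|\Gamma\|_{\rm op}^2I.\tag{A.1}$$
Since $\max_j|v_j|\le p^{1/m}|v|_m$, Jensen's inequality gives
$$\sum_j|v_j|^{h+h'}\le p^{1+h/m}|v|_m^{h+h'}\qquad(0\le h,h'\le m).\tag{A.2}$$

### A.1. Preliminary lemmas

The first lemma lets us compute variances as if the sample covariances were independent.

**Lemma 1.** *Let the $Z_t$ in (2.1) have covariance at most $(n-K)\sigma^2I$, where $K<n$. Let $P(\vartheta)=Q\big((G_e(\vartheta_e))_e\big)$ have degree at most $K$, where the $G_e$ are polynomials and $Q$ is affine in each argument. Then $E\widehat P=P(\vartheta)$ and*
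$$\operatorname{Var}\widehat P\le\sum_{S\ne\emptyset}(\partial_SQ)^2\prod_{e\in S}v_\sigma(G_e;\vartheta_e).$$

*Proof.* Write $Z_t=\vartheta+W_t$. Expanding each monomial gives
$$\widehat P=P(\vartheta)+\sum_{k=1}^K\frac1{(n)_k}\sum_{t_1<\dots<t_k}\nabla^kP(\vartheta)[W_{t_1},\dots,W_{t_k}].$$
The terms $\nabla^kP(\vartheta)[W_{t_1},\dots,W_{t_k}]$ are centered and orthogonal. Each has second moment at most $((n-K)\sigma^2)^k\|\nabla^kP(\vartheta)\|_F^2$. Since $(n)_k\ge(n-K)^k$,
$$\operatorname{Var}\widehat P\le\sum_{k\ge1}\frac{\sigma^{2k}}{k!}\|\nabla^kP(\vartheta)\|_F^2=\sum_{\gamma\ne0}\frac{\sigma^{2|\gamma|}}{\gamma!}(\partial^\gamma P(\vartheta))^2 .$$
Group the multi-indices $\gamma$ by their support $S$. ∎

**Lemma 2.** *Fix $L\ge1$ and $\sigma\in(0,1)$. Let $f$ have polynomial growth and $Ef(\zeta)^2\le p^L$, and put $F(x)=Ef(x+\zeta)$. There is a polynomial $G$ of degree at most $C\ell$ such that, for $|x|\le L\sqrt\ell$,*
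$$|G(x)-F(x)|\le p^{-L},\qquad v_\sigma(G;x)\le2\operatorname{Var}f(x+\zeta)+p^{-L}.$$

*Proof.* We have $F^{(k)}(x)=E[f(x+\zeta)\mathrm{He}_k(\zeta)]$, where $\mathrm{He}_k$ is the Hermite polynomial. Parseval's identity gives $v_1(F;x)=\operatorname{Var}f(x+\zeta)$. Also, the $i$-th Taylor coefficient of $F$ at zero is at most $p^{L/2}/\sqrt{i!}$ in absolute value.

Consider the norm $\|g\|_x^2=g(x)^2+v_\sigma(g;x)$. For $g(u)=u^i$,
$$\|g\|_x^2=i!\,\sigma^{2i}\sum_{k=0}^i\binom ik\frac{(x/\sigma)^{2k}}{k!}\le i!\,\sigma^{2i}e^{2\sqrt i|x|/\sigma}.$$
Let $G$ be the Taylor polynomial of $F$ of degree $\lfloor C\ell\rfloor$. For $C$ large,
$$\|F-G\|_x\le p^{L/2}\sum_{i>C\ell}\sigma^ie^{\sqrt i|x|/\sigma}\le p^{L/2}\sum_{i>C\ell}\sigma^{i/2}\le p^{-L}/2 .$$
Both claims follow from the triangle inequality. ∎

**Lemma 3.** *There is an $f$ of polynomial growth such that $F(x)=Ef(x+\zeta)$ satisfies, for all $x$,*
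$$\big|F(x)-|x|\big|\le C\psi,\quad|F'(x)|\le2,\quad|F(x)|\le C\sqrt\ell\,x^2,\quad\operatorname{Var}f(x+\zeta)\le C\xi\psi^2+\mathbf 1\{|x|>1\}.$$

*Proof.* If $\xi\le1$, take $f(z)=(|z|-4\psi)_+-E(|\zeta|-4\psi)_+$. The first bound holds because $\psi\ge1$. The function $f$ is even and 1-Lipschitz. Hence $F(0)=F'(0)=0$, $|F'|\le1$, $|F''|\le1$, and the variance is at most one. For $|x|\le1$, the variance is at most $E(|\zeta|-3\psi)_+^2\le Ce^{-\psi^2}\le C\xi$.

If $\xi>1$, let $\omega^2=\frac12\log(e\xi)\le C\ell$ and take
$$f(z)=\frac2\pi\int_0^\omega\frac{1-e^{u^2/2}\cos uz}{u^2}\,du,\qquad F(x)=\frac2\pi\int_0^\omega\frac{1-\cos ux}{u^2}\,du.$$
With $\omega=\infty$ the second expression equals $|x|$. Hence $0\le|x|-F(x)\le4/(\pi\omega)\le C\psi$. Also $|F'|\le2$, $0\le F(x)\le\omega x^2/\pi$, and $|F^{(k)}|\le\omega^{k-1}$ for $k\ge2$. The variance is $v_1(F;x)\le4+e^{\omega^2}/\omega^2\le C\sqrt\xi\le C\xi\psi^2$. ∎

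We also need moment-matching priors whose typical size is no larger than the gap between them.

**Lemma 4.** *For every integer $K\ge1$ there are probability laws $\varpi_0,\varpi_1$ on $[-K,K]$ with equal moments up to order $2K$, such that $\int|u|\,d(\varpi_1-\varpi_0)\ge c$ and $\int u^{2m}d\varpi_s\le C$. The constants depend only on $m$.*

*Proof.* Let the points $x_i$ be $1,4,\dots,K^2$ together with $m+1$ fixed distinct points of $(0,\frac12]$. Put $l_i=\prod_{i'\ne i}x_{i'}/(x_{i'}-x_i)$. By Lagrange interpolation, the signed measure
$$\varsigma=\sum_i\frac{l_i}2\big(\delta_{\sqrt{x_i}}+\delta_{-\sqrt{x_i}}\big)-\delta_0$$
annihilates polynomials of degree at most $2K$.

For $x_i=j^2$, the factors from the other squares have absolute product $2K!^2/((K-j)!(K+j)!)\le2$. Each extra point contributes at most $j^{-2}$. Thus $|l_i|\le2j^{-2m-2}$. At the extra points, $|l_i|\le C\prod_j(1-1/(2j^2))^{-1}\le C$. So $|\varsigma|$ has mass in $[2,C]$ and $\int u^{2m}d|\varsigma|\le C$.

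Finally, use $\sqrt x=\frac1\pi\int_0^\infty\frac x{x+t}\frac{dt}{\sqrt t}$ and the partial fraction identity $\sum_il_i\frac{x_i}{x_i+t}=\prod_i\frac{x_i}{x_i+t}$. They give
$$\int|u|\,d\varsigma=\frac1\pi\int_0^\infty\prod_i\frac1{1+t/x_i}\,\frac{dt}{\sqrt t}\ge\frac1\pi\int_0^\infty e^{-t\sum_i1/x_i}\frac{dt}{\sqrt t}\ge c.$$
Let $\varpi_1$ and $\varpi_0$ be the normalized positive and negative parts of $\varsigma$. ∎

### A.2. Two networks that are hard to distinguish

Fix $\beta_0\in(0,\frac14]$ and put
$$k=\lceil D/(8m)\rceil,\qquad H=\lfloor p/(2mk)\rfloor,\qquad n=\lfloor\beta_0p\rfloor .$$
For large $p$ we have $k\le D$, $H\ge p/(4mk)$ and $k/H\le4mD^2/p$. Let $\nu_0,\nu_1$ be laws on $[-\theta,\theta]$, and suppose that $k\theta\to0$.

There are $m$ groups of *suppliers*, each made of $k$ blocks of $H$ nodes. There are $n$ *buyers*. The remaining nodes are isolated. Independently, each buyer $j$ draws a coefficient vector $b_j$ as follows.

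- With probability $\frac12$ the buyer is inactive and $b_j=0$.
- Otherwise it draws $\varepsilon\in\{0,1\}^m$ uniformly among the vectors with an even number of zeros (prior $+$) or an odd number of zeros (prior $-$). In each block of group $g$ it picks one supplier uniformly and gives it an independent coefficient from $\nu_{\varepsilon_g}$.

Non-buyers are independent standard normal variables. Buyer $j$ equals $\sum_ib_{ji}X_i$ plus independent normal noise of variance $1-\|b_j\|_2^2$. All variances are therefore one.

Let $B$ be the symmetric matrix with entries $b_{ji}$ on buyer–supplier pairs. Let $\kappa_i$ be the number of non-zero entries in its $i$-th column, and $w_i\le\theta\kappa_i$ their absolute sum. Buyers have $\kappa_j\le mk$. The number of buyers picking a given supplier is dominated by a binomial variable of mean $n/H\le4\beta_0mk$.

For a buyer $j$ and suppliers $i,i'$,
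$$\Omega_{jj}=\frac1{1-\|b_j\|_2^2},\qquad\Omega_{ij}=-b_{ji}\Omega_{jj},\qquad\Omega_{ii'}=\mathbf 1\{i=i'\}+\sum_j\Omega_{jj}b_{ji}b_{ji'}.$$
Distinct buyers are not linked. It follows that, for every node $i$,
$$\Omega=I-B+E',\qquad\sum_{i'}|E'_{i'i}|\le4mk\theta\,w_i,\qquad\|E'\|_{\max}\le2\theta^2\max_j\kappa_j.\tag{A.3}$$

Let $\mathrm{TV}$ be the total variation distance between the laws of the sample under the two priors.

**Lemma 5.** *The following hold for large $p$.*

*(i) For a signed measure $\varsigma$, put $\chi(\varsigma)=\sum_{i\ge1}\frac{(2T)^i}{i!}(\int u^id\varsigma)^2$. Let $\chi=\chi(\nu_1-\nu_0)$ and $\bar\chi=\max_s\chi(\nu_s)$. If $k\bar\chi\le H$, then*
$$\mathrm{TV}^2\le p\,(6k\chi/H)^m+4^mp\,e^{-T/5}.$$

*(ii) If $\nu_0=\delta_0$ and $0<y\le1$, then $\mathrm{TV}^2\le p\sum_{i\ge m}z^i$, where*
$$z=8mkH^{-y}\exp\{(1+o(1))\,y(1+y)T\theta^2/2\}.$$

*(iii) Suppose that $\rho=\int|u|\,d(\nu_1-\nu_0)>0$ and $\int u^{2m}d\nu_s\le C\rho^{2m}$. There are numbers $t_\pm$ with $t_+-t_-\ge ck\rho$ and $t_\pm\le Ck\rho$ such that $|w|_m=t_\pm+o_p(k\rho)$ under prior $\pm$.*

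*Proof.* Let $E_0$ refer to independent standard normal data. Let $L_b$ be the likelihood ratio of one buyer's $T$ observations given the suppliers, and let $\bar L_\varepsilon$ be its average over $b$ given $\varepsilon$. Put
$$h=\sum_\varepsilon(-1)^{m-|\varepsilon|}\bar L_\varepsilon,\qquad|\varepsilon|=\sum_g\varepsilon_g .$$
Given the suppliers, the buyers are i.i.d. Their likelihood ratios $q_\pm$ satisfy $q_\pm\ge\frac12$ and $q_+-q_-=2^{-m}h$. Hence $(\sqrt{q_+}-\sqrt{q_-})^2\le\min(|h|,h^2)\le|h|^{1+y}$. The suppliers have the same law under both priors, and squared Hellinger distance is subadditive over independent coordinates. Therefore
$$\mathrm{TV}^2\le p\,E_0|h|^{1+y}\qquad(0<y\le1).\tag{A.4}$$

(i) A standard Gaussian integral gives
$$E_0L_bL_{b'}=(1-\langle b,b'\rangle)^{-T}=E\,e^{\tau\langle b,b'\rangle},\qquad\tau\sim\mathrm{Gamma}(T,1).$$
Fix $\tau\le2T$ and let $x_s=\big(\sqrt{\tau^i/i!}\int u^id\nu_s\big)_{i\ge1}$. A block with laws $\nu_s$ and $\nu_{s'}$ contributes the factor $1+\langle x_s,x_{s'}\rangle/H$. The signed sum over $\varepsilon,\varepsilon'$ factorizes over the $m$ groups, and each group contributes
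$$\sum_{s,s'}(-1)^{s+s'}\Big(1+\frac{\langle x_s,x_{s'}\rangle}H\Big)^k=\sum_{i\ge1}\binom ki\frac{\|x_1^{\otimes i}-x_0^{\otimes i}\|_2^2}{H^i}\le\sum_{i\ge1}\frac{i^2}{i!}\Big(\frac kH\Big)^i\bar\chi^{\,i-1}\chi\le\frac{6k\chi}H .$$
For $\tau>2T$ the signed sum is at most $4^me^{\tau/20}$, because $mk\theta^2\le1/20$. Finally, $E[e^{\tau/20};\tau>2T]\le e^{-0.9T}Ee^{\tau/2}\le e^{-T/5}$. Apply (A.4) with $y=1$.

(ii) Draw in advance the coefficient that each block would use. By convexity, it suffices to bound $E_0|h|^{1+y}$ with these coefficients fixed. For a set $S$ with at most one supplier per block, let $L_S$ be the likelihood ratio when $b$ has these coefficients on $S$ and is zero elsewhere.

Integrating out supplier $i$ turns $L_S$ into $L_{S\setminus\{i\}}$, as the covariance matrices show. Thus $g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}L_{S'}$ integrates to zero over each supplier in $S$, and $L_S=\sum_{S'\subseteq S}g_{S'}$. The alternating sum over $\varepsilon$ removes every set that misses a group. So
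$$h=\sum_{S\text{ meeting all groups}}H^{-|S|}g_S .$$

For a constant $x$ and a centered variable $W$, we have $E|x+W|^{1+y}\le|x|^{1+y}+2E|W|^{1+y}$ (von Bahr and Esseen, 1965). Apply this conditionally, one supplier at a time, splitting each sum according to whether $S$ contains that supplier. This gives
$$E_0|h|^{1+y}\le\sum_S2^{|S|}H^{-(1+y)|S|}E_0|g_S|^{1+y}.$$
By the inequalities of Minkowski and Jensen, $E_0|g_S|^{1+y}\le4^{|S|}E_0L_S^{1+y}$. The ratio $L_S$ is that of $T$ bivariate normal pairs with correlation $\varrho$, where $\varrho^2\le|S|\theta^2\le mk\theta^2=o(1)$. Hence
$$E_0L_S^{1+y}=(1-\varrho^2)^{-yT/2}(1-y^2\varrho^2)^{-T/2}\le\exp\{(1+o(1))|S|\,y(1+y)T\theta^2/2\}.$$
There are at most $(mkH)^i$ sets of size $i$, and only $i\ge m$ occurs. Apply (A.4).

(iii) Conditioning on the picks and using Minkowski's inequality gives $Ew_i^{2m}\le C(k\rho)^{2m}$ for every node. Let $\Phi=|w|_m^m$.

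For a buyer, $w_j$ is a sum of $m$ group totals that are independent given $\varepsilon$. The alternating sum over $\varepsilon$ removes every monomial of $w_j^m$ that misses a group. So $E_+w_j^m-E_-w_j^m=2^{-m}m!\,(k\rho)^m$. For a supplier, $w_i$ has the same law under both priors if $m\ge2$, and a larger mean under $+$ if $m=1$. Thus $E_+\Phi-E_-\Phi\ge c(k\rho)^m$.

Setting one $b_j$ to zero changes $p\Phi$ by at most $w_j^m+m\sum_i|b_{ji}|(w_i'+|b_{ji}|)^{m-1}$, where the new degrees $w_i'$ are independent of $b_j$. This has $L^2$ norm at most $C(k\rho)^m$. The Efron–Stein inequality gives $\operatorname{Var}_\pm\Phi\le C(k\rho)^{2m}/p$. Take $t_\pm=(E_\pm\Phi)^{1/m}$. ∎

We use these facts through the usual reduction to testing. Suppose that under each prior, with probability at least $1-\epsilon$, the parameter is in the class and the target is within $(t_+-t_-)/4$ of $t_\pm$. Then, somewhere in the class, any estimator errs by at least $(t_+-t_-)/4$ with probability at least
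$$(1-\mathrm{TV})/2-\epsilon.\tag{A.5}$$

### A.3. Proof of Theorem 1(i)

Note that $\psi\ge c/\sqrt\ell$. Also $\psi^2\ge1/\log(eD^2)\ge1/(2D)$. Split the sample into $m+1$ parts of size $\lfloor T/(m+1)\rfloor$.

*Step 1: the pilot.* Let $\hat\Sigma$ be the sample covariance of the first part. Let $\tilde\Omega$ minimize $\|\hat\Sigma W-I\|_{\max}$ over symmetric $W$ with $\|W\|_{1,\infty}\le M$. Comparison with $W=\Omega$ gives $\|\Sigma\tilde\Omega-I\|_{\max}\le2M\|\hat\Sigma-\Sigma\|_{\max}$. Multiply by $\Omega$ and apply Bernstein's inequality. With probability at least $1-1/p$,
$$\|\tilde\Omega-\Omega\|_{\max}\le\lambda:=C_0\sqrt{\ell/T},$$
where $C_0\geq1$ is a constant. We condition on a first part for which this holds.

Call a pair $i\neq j$ *large* if $|\tilde\Omega_{ij}|>2\lambda$. Then $|\Omega_{ij}|>\lambda$, and $\tilde\Omega_{ij}$ has the correct sign. Other pairs have $|\Omega_{ij}|\le3\lambda$. Let $\check\Omega$ keep the diagonal and the large entries of $\tilde\Omega$, and put $\Delta=\check\Omega-\Omega$. Off the diagonal, $|\Delta_{ij}|\le\min(3\lambda,|\Omega_{ij}|)$. Its columns therefore satisfy
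$$\|\Delta_j\|_1\le3\lambda(s_j+1),\qquad\|\Delta_j\|_2^2\le9\lambda^2(s_j+1),\qquad\|\Delta\|_{\rm op}\le\|\Delta\|_{1,\infty}\le C/\ell .$$

*Step 2: the estimator.* On the other parts define
$$Z_t=c_0\sqrt T\,\big(2\check\Omega-\check\Omega X_tX_t'\check\Omega\big)_{i<j}.$$
The mean is $\vartheta=x-q$, where $x=c_0\sqrt T\,\Omega$ and $q=c_0\sqrt T\,\Delta\Sigma\Delta$. By Step 1,
$$|q_{ij}|\le C/\sqrt\ell,\qquad\sum_iq_{ij}^2\le C(s_j+1)/\ell.\tag{A.6}$$
Since $\|\check\Omega\Sigma\check\Omega\|_{\rm op}\le2M$, (A.1) shows that Lemma 1 applies with $\sigma=\frac12$ and $K=O(\ell)$ when the constant $c_0$ is small.

Pairs that are not large have $|\vartheta_{ij}|\le C\sqrt\ell$. Take $f$ from Lemma 3 and $G$ from Lemma 2, with $L\ge3$ large enough. Set $G_{ij}(u)=\operatorname{sign}(\tilde\Omega_{ij})u$ for large pairs and $G_{ij}=G$ otherwise. Put $P_j=\sum_iG_{ij}(\vartheta_{ij})$, and let $\widehat P_j^{(1)},\dots,\widehat P_j^{(m)}$ be its estimates from the $m$ remaining parts. Define
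$$\widehat Y=\frac1p\sum_j\prod_{g=1}^m\widehat P_j^{(g)},\qquad\widehat N=\frac{(\widehat Y_+)^{1/m}}{c_0\sqrt T}.$$

*Step 3: bias.* Let $S_j=\{i\ne j:|\Omega_{ij}|>1/\sqrt{T\ell}\}$. This set contains the large pairs at $j$ and has at most $s_j$ elements. Also $\sum_{i\notin S_j}|x_{ij}|\le Cs_j/\sqrt\ell$.

For $i\in S_j$, Lemma 3 and (A.6) give $\big|G_{ij}(\vartheta_{ij})-|x_{ij}|\big|\le C\psi$. For $i\notin S_j$, compare $F(x_{ij}-q_{ij})$ with $F(-q_{ij})$ to get
$$\big|G(\vartheta_{ij})-|x_{ij}|\big|\le3|x_{ij}|+C\sqrt\ell\,q_{ij}^2+p^{-L}.$$
Summing gives $|P_j-c_0\sqrt Td_j|\le C\psi(s_j+1)$. Hence
$$|P-c_0\sqrt T\,d|_m\le CD\psi.\tag{A.7}$$

*Step 4: variance.* For $i\notin S_j$ we have $|\vartheta_{ij}|\le1$. So $v_{ij}:=v_\sigma(G_{ij};\vartheta_{ij})\le C\xi\psi^2+2\cdot\mathbf 1\{i\in S_j\}$. Since $s_j\le p^{1/m}D\le2p^{1/m}D^2\psi^2$,
$$\sum_iv_{ij}\le V:=Cp^{1/m}D^2\psi^2 .$$
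Let $\mathsf C$ be the covariance matrix of $(\widehat P_j^{(1)})_j$. Lemma 1 applied to $\sum_jz_jP_j$ gives $z'\mathsf Cz\le\sum_{i<j}(z_i+z_j)^2v_{ij}\le2V\|z\|_2^2$. The entrywise $h$-th power of $\mathsf C$ is a principal submatrix of $\mathsf C^{\otimes h}$, so its norm is at most $(2V)^h$. By independence of the parts and (A.2),
$$\operatorname{Var}\widehat Y=\frac1{p^2}\sum_{h=1}^m\binom mh\sum_{i,j=1}^p\mathsf C_{ij}^h(P_iP_j)^{m-h}\le\frac C{p^2}\sum_{h=1}^mV^h\sum_jP_j^{2(m-h)}\le C\sum_{h=1}^m(D\psi)^{2h}|P|_m^{2(m-h)}.$$

Put $\bar N=c_0\sqrt TN_m$. We have $E\widehat Y=p^{-1}\sum_jP_j^m$. By (A.7) and Hölder's inequality,
$$E(\widehat Y-\bar N^m)^2\le C(D\psi)^2(\bar N+D\psi)^{2m-2}.$$
Finally,
$$|(\widehat Y_+)^{1/m}-\bar N|\le\min\big\{|\widehat Y-\bar N^m|^{1/m},\ |\widehat Y-\bar N^m|/\bar N^{m-1}\big\}.$$
Use the first bound if $\bar N\le D\psi$ and the second otherwise. Chebyshev's inequality completes the proof. ∎

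### A.4. Proof of Theorem 1(ii)

Cases 1 and 2 use Section A.2 with $T\theta^2\le\ell$, so that $k\theta\le1/\ell$. We first check membership in $\mathcal A_m$.

By (A.3) and $D\ell^{3/2}\le\sqrt T$, we have $s_i\le\kappa_i+4mk\theta^2\sqrt{T\ell}\,\kappa_i\le5m\kappa_i$. Buyers have $s_j\le mk\le D+\ell$. A binomial variable of mean $\mu$ exceeds $x\geq\mu$ with probability at most $(e\mu/x)^x$. So, for $\beta_0$ small, each supplier has $\kappa_i\le(D+\ell)/(5m)$ with probability at least $1-p^{-2}$. Also $E|\kappa|_m^m\le C\beta_0D^m$, with $C$ free of $\beta_0$.

Fix $\beta_0$ small. With probability at least $0.99-o(1)$ we then have $|s|_m\le D$, $\max_is_i\le D+\ell$ and $\|\Omega-I\|_{1,\infty}\le C/\ell$. On this event $\Omega\in\mathcal A_m$.

By (A.3), $N_m=(1+O(1/\ell))|w|_m$. In view of Lemma 5(iii) and (A.5), it suffices to find laws satisfying the conditions of that part, with $\rho\ge c\psi/\sqrt T$ and $\mathrm{TV}\le0.1$. Recall that $k/H\le4m\xi p^{-1/m}$.

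*Case 1: $\xi\le1$.* Take $\nu_0=\delta_0$ and $\nu_1=\delta_\theta$, with $2T\theta^2=\log(1+c_1/\xi)$. Then $\rho=\theta\ge c\psi/\sqrt T$ and $\chi=\bar\chi=c_1/\xi$. Lemma 5(i) gives $\mathrm{TV}^2\le(24mc_1)^m+o(1)$. Choose $c_1$ small.

*Case 2: $1<\xi\le p^{1/(2m)}$.* Let $K=\lceil\log\xi\rceil+K_0$. Obtain $\nu_0,\nu_1$ by scaling the laws of Lemma 4 by $1/(10\sqrt{KT})$. Then $T\theta^2=K/100$ and $\rho\asymp1/\sqrt{KT}\asymp\psi/\sqrt T$. Moreover,
$$\bar\chi\le e^{K/50},\qquad\chi\le4\sum_{i>2K}\frac{(K/50)^i}{i!}\le e^{-K}.$$
So $k\bar\chi/H\to0$, and Lemma 5(i) gives $\mathrm{TV}^2\le(24me^{-K_0})^m+o(1)$. Choose the constant $K_0$ large.

*Case 3: $\xi>p^{1/(2m)}$.* Now $\psi\asymp\ell^{-1/2}$ and $D>p^{1/(4m)}$. Use the laws of Case 2 with $K=\lceil3\ell\rceil$. Fix a circulant graph of degree $D'=2\lfloor(D-1)/2\rfloor$. Under prior $s\in\{0,1\}$, let $\Omega$ have unit diagonal, independent entries from $\nu_s$ on the links, and zeros elsewhere. This matrix is exactly sparse and lies in $\mathcal A_m$. By Hoeffding's inequality, $N_m=D'\int|u|\,d\nu_s+o_p(D\rho)$.

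Pass from one prior to the other one link at a time. For the link $\{i,j\}$, fix the other entries and let $\Omega_0$ be the matrix with this entry set to zero. The likelihood ratio of the value $u$ is
$$L_u=\exp\Big(-u\sum_tX_{ti}X_{tj}-\Psi(u)\Big),\qquad\Psi(u)=-\frac T2\sum_{h=1}^2\log(1+u\lambda_h).$$
Here $\lambda_1,\lambda_2\in[-2,2]$ are the non-zero eigenvalues of $\Omega_0^{-1}(e_ie_j'+e_je_i')$. For complex $u$ with $|u|\le e\theta$,
$$E_{\Omega_0}|L_u|=\exp\{\Psi(\operatorname{Re}u)-\operatorname{Re}\Psi(u)\}\le e^{8T|u|^2}\le e^{0.6K},$$
because the linear terms cancel. By Cauchy's formula, the $h$-th Taylor coefficient of $L_u$ has $L^1$ norm at most $e^{0.6K}(e\theta)^{-h}$. Moment matching then gives
$$E_{\Omega_0}\Big|\int L_u\,d(\nu_1-\nu_0)\Big|\le2e^{0.6K}\sum_{h>2K}e^{-h}\le p^{-3}.$$
There are fewer than $p^2$ links, so $\mathrm{TV}\le1/p$. Apply (A.5). ∎

### A.5. Proof of Theorem 2

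Put $\alpha=a+1/m$ and $\beta=1+1/m$. In the sparse regime,
$$r_m(a)=\max_{0<y\le1}\Big\{\frac\beta{1+y}-\frac\alpha y\Big\}=\begin{cases}\beta/2-\alpha&\text{if }\beta\le4\alpha,\\(\sqrt\beta-\sqrt\alpha)^2&\text{if }\beta>4\alpha.\end{cases}\tag{A.8}$$
In both regimes $T_m\ge p^a$ for large $p$.

**Part (i).** *Step 1: standardization.* Estimate the variances from the first $\lceil T/\ell\rceil$ observations and use them to standardize the others. This is invariant to the scales, so we may assume that $\Omega=I-R$, where $R$ has zero diagonal.

We have $\|R\|_{1,\infty}\le2\eta$. Hence $\Sigma-I-R=\sum_{h\ge2}R^h$ has entries $O(\eta\theta)$ and $j$-th absolute column sum $O(\eta\theta\kappa_j)$. With probability tending to one, all estimated variances have relative error $O(\ell/\sqrt T)=O(\eta)$.

Condition on such a first subsample and on the strengths. The standardized observations $U_t$ are i.i.d. $\mathcal N(0,\Gamma)$ with $\|\Gamma\|_{\rm op}\le1+C\eta$. Put $Z_t=(\mu/\theta)(U_{ti}U_{tj})_{i<j}$, with $\mu$ chosen below. Its mean $\vartheta$ satisfies
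$$\epsilon_{ij}:=|\vartheta_{ij}-\mu A_{ij}u_{ij}|\le C\eta\mu,\qquad\sum_i\epsilon_{ij}\le C\eta\mu\kappa_j.\tag{A.9}$$

*Step 2: reduction to one polynomial.* We will find a polynomial $G$ of degree $O(\ell)$, a value $\sigma$ for which Lemma 1 applies, and variables $z_{ij}\in[0,p^{o(1)}]$. Each $z_{ij}$ is a function of $u_{ij}$, has mean one on links, and vanishes elsewhere. Uniformly in $j$, they will satisfy
$$\sum_i|G(\vartheta_{ij})-z_{ij}|=o\Big(1+\kappa_j+\sum_iz_{ij}\Big),\qquad\max_i|G(\vartheta_{ij})|\le p^{o(1)},\tag{A.10}$$
$$V_j:=\sum_iv_\sigma(G;\vartheta_{ij})=o\big(p^{1/m}D(D+\kappa_j)\big).\tag{A.11}$$
Given these, define
$$P=\sum_j\ \sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{g=1}^mG(\vartheta_{i_gj}).$$

By Hoeffding's inequality, with probability tending to one, $|\sum_iz_{ij}-\kappa_j|\le p^{o(1)}\sqrt{\kappa_j}$ for all $j$. By (A.10), both $\sum_iG(\vartheta_{ij})$ and $\sum_i|G(\vartheta_{ij})|$ then equal $\kappa_j+o(D+\kappa_j)$. Tuples with a repeated index would contribute at most $p^{o(1)}(D+\kappa_j)^{m-1}$ at node $j$. Hence $P=p|\kappa|_m^m+o(pD^m)$.

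The polynomial $P$ is affine in each $G(\vartheta_{ij})$. Its derivative $\partial_S$ vanishes unless the pairs in $S$ share a node $j$. Each such node contributes at most $C(D+\kappa_j)^{m-|S|}$, and there are at most two. Lemma 1, (A.11) and (A.2) give
$$\operatorname{Var}\widehat P\le C\sum_{h=1}^m\sum_j(D+\kappa_j)^{2(m-h)}V_j^h=o(1)\sum_{h=1}^mp^{h/m}D^h\sum_j(D+\kappa_j)^{2m-h}=o(p^2D^{2m}).$$
So $(\widehat P_+/p)^{1/m}=|\kappa|_m+o_p(D)$.

The statistic of order one built from the same $G$ has variance at most $C\sum_jV_j=o(p^2D^2)$, and it estimates $p|\kappa|_1$. The resulting estimate of $|\kappa|_m/|\kappa|_1$ is unchanged when $G$ is multiplied by a positive constant. With the choices below, this proves the remark after Theorem 2.

*Step 3: the dense regime.* Take $\mu=1$, $G(x)=x^2/\int u^2d\nu$ and $z_{ij}=G(A_{ij}u_{ij})$. Then (A.10) follows from (A.9). By (A.1) we can take $\sigma^2=2/(T\theta^2)=o(Dp^{-a_m})$. Thus
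$$V_j\le C(\kappa_j\sigma^2+p\sigma^4)=o(\kappa_jD+p^{1/m}D^2),$$
which gives (A.11).

*Step 4: the sparse regime.* After discarding observations if necessary, $r'\le T\theta^2/(2\ell)\le C$ for some $r'>r_m(a)$. Fix $r\in(r_m(a),r')$ and set $\mu=\theta\sqrt{Tr/r'}\ge\sqrt{2r\ell}$. By (A.1), any fixed $\sigma^2\in(r/r',1)$ is admissible.

Choose $\delta>0$ so that, with $q=(\sqrt r+\sqrt\delta)^2$,
$$\delta<\alpha,\qquad2\delta-q<2\alpha-\beta.\tag{A.12}$$
This is possible. By (A.8), the second inequality is strict at $\delta=\min\{r_m(a),\alpha\}$, so we may decrease $\delta$ slightly.

Let $t=\sqrt{2q\ell}$ and $f(z)=\mathbf 1\{|z|>t\}-2\bar\Phi(t)$. Then
$$F(x)=\bar\Phi(t-x)+\bar\Phi(t+x)-2\bar\Phi(t)$$
is even, vanishes at zero and increases in $|x|$. Put $\bar F=\int F(\mu u)\,d\nu(u)$.

On $[\mu/2,\mu]$ we have $F(x)\sim\bar\Phi(t-x)$, and $\log\bar\Phi(t-x)$ has derivative $O(\sqrt\ell)$. Since $1$ is in the support of $\nu$,
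$$\bar F\ge p^{-o(1)}F(\mu)\ge p^{-\delta-o(1)},\qquad\bar\Phi(t)\le p^{-q}=o(\bar F).$$
Let $G$ be the polynomial of Lemma 2, with $L$ large, divided by $\bar F$. Let $z_{ij}=F(\mu A_{ij}u_{ij})/\bar F$.

We have $|F'(x)|\le\phi(t-|x|)$ and $\phi(z)\le(1+|z|)\bar\Phi(z)$. Also $\bar\Phi(t-|x|)\le F(x)+2\bar\Phi(t)$. Since $\epsilon_{ij}=O(\ell^{-3/2})$, the mean value theorem gives
$$|F(\vartheta_{ij})/\bar F-z_{ij}|\le C\sqrt\ell\,\epsilon_{ij}(z_{ij}+1).$$
Together with (A.9) and Lemma 2, this proves (A.10). It also gives $\sum_iF(\vartheta_{ij})/\bar F\le p^{o(1)}\kappa_j$.

Finally, $\operatorname{Var}f(x+\zeta)\le F(x)+2\bar\Phi(t)$. Lemma 2 yields
$$V_j\le p^{o(1)}\big(\kappa_jp^{\delta}+p^{1+2\delta-q}\big).$$
Because $p^\alpha=p^{1/m}D$ and $p^{1+2\alpha-\beta}=p^{1/m}D^2$, (A.12) implies (A.11).

**Part (ii).** Use Section A.2 with $\beta_0=\frac14$ and $\nu_0=\delta_0$. Let $\nu_1$ be the law of $\pm\theta u$, with a fair sign and $u\sim\nu$. Given the graph and signs, the strengths are i.i.d. from $\nu$.

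Supplier degrees have mean at most $mk\le D/4$, so $\max_j\kappa_j\le D$ with probability tending to one. On that event, (A.3) shows that the diagonal of $\Omega$ is $1+O(D\theta^2)$. It also shows that (3.1) holds with $CD\theta=o(\eta)$ in place of $\eta$. The model is therefore in $\mathcal B_\infty\subseteq\mathcal B_m$.

The graph has the same law as when $\nu_1=\delta_\theta$. By Lemma 5(iii), the two priors separate $|\kappa|_m$ by $cD$. By (A.5), it remains to show that $\mathrm{TV}\to0$.

In the dense regime we may increase $T$ so that $T\ge10\ell$, while keeping $T/T_m\to0$. Then $T\theta^2\to0$ and $\chi=\bar\chi\le\cosh(2T\theta^2)-1\le C(T\theta^2)^2$. Thus $k\chi/H\le Cp^{-1/m}(T/T_m)^2$, and Lemma 5(i) applies.

In the sparse regime, $T\theta^2\le2r\ell$ for some $r<r_m(a)$. Take the maximizer $y$ in (A.8). In Lemma 5(ii),
$$z\le p^{\,a-y(1-a)+ry(1+y)+o(1)}=p^{-1/m-y(1+y)(r_m(a)-r)+o(1)}.$$
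Hence $p\sum_{i\ge m}z^i\to0$. ∎

### A.6. Proof of Proposition 1

(i) The exponent $a_m$ increases with $m$, and by (A.8) so does $r_m(a)$. So $T$ is above each of $T_1,\dots,T_{m-1}$. Theorem 2 gives consistent estimates of the first $m-1$ moments of $\mathcal K$. Let $\widehat{\mathcal K}$ be a law on $[0,1]$ whose moments are closest to them.

By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ that vanishes at zero is within $C/m$ of a polynomial of degree $m-1$, with $C$ absolute. The coefficients of this polynomial are bounded in terms of $m$ alone. Hence $W_1(\widehat{\mathcal K},\mathcal K)\le2C/m+o_p(1)$.

(ii) Use the priors of Theorem 2(ii), for which $\mathrm{TV}\to0$. Consider the 1-Lipschitz function $\varphi(x)=\frac k{\pi D}\cos(\pi Dx/k)$.

An active buyer has degree $k|\varepsilon|$. So $\varphi(\kappa_j/D)=\pm k/(\pi D)$, with opposite signs under the two priors. Active buyers make up a fraction $\frac18+o_p(1)$ of the nodes. Since $m\ge2$, each supplier's degree is $\mathrm{Binomial}(n,1/(4H))$ under both priors, and all of these degrees are within $o_p(D)$ of their mean. The other nodes have degree zero.

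Thus $\int\varphi\,d\mathcal K$ concentrates at two values that differ by $(1+o(1))/(32\pi m)$. Apply (A.5) to this target, and use $|\int\varphi\,d(\widehat{\mathcal K}-\mathcal K)|\le W_1(\widehat{\mathcal K},\mathcal K)$. ∎
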